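\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\vt{\vartheta}
\def\f{\hat f_n}
\def\p{\hat p_n}
\def\F{\mathcal F}
\def\R{\mathbb R}
\def\e{\varepsilon}

\title{Worst-case rates of the pseudo-likelihood estimator\\ for univariate Gaussian mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum pseudo-likelihood estimator of a univariate Gaussian mixture fits the means and variances by likelihood, and the weights by $L_2$ projection of a kernel estimator. Lember, Kangro and Kuljus proved that it is strongly consistent. We determine the exponent of its worst-case risk over $k$-component mixtures with bounded means, variances in $[1,\rho]$ and arbitrary positive weights. For a Gaussian kernel with deterministic bandwidth $n^{-A}\le h\le 1$, the maximal Hellinger risk is $n^{o(1)}(n^{-\beta}+h^2)$. The exponent $\beta$ equals $1/2$ if $k=2$ or $\rho\le2$. For $\rho>2$ it equals $(\rho-1)/(3\rho-4)$ if $k=3$, and $\rho/(4\rho-4)$ if $k\ge4$; these values decrease to $1/3$ and $1/4$ as $\rho$ grows. For $k\ge4$ and $\rho>2$, no choice of the means, variances and bandwidth improves the exponent as long as the $L_2$ weights are kept. For $k\ge3$ and $\rho>2$, the estimator is also polynomially suboptimal in $L_1$, already on scale mixtures of centred normal densities.
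\end{abstract}

\section{Introduction}
\subsection{Pseudo-likelihood estimator and its rate}
We study how accurately a univariate Gaussian mixture with $k$ components can be estimated by the pseudo-likelihood method of Kangro, Kuljus and Lember \cite{A1}. The method starts from a kernel estimator $\f$. Given the means and variances $\theta$, with component densities $g_1,\ldots,g_k$, it sets
\begin{equation}\label{weights}
v^n(\theta)\in\arg\min_{w\in S_k}\Big\|\f-\sum_{i=1}^kw_ig_i\Big\|,\qquad p_\theta:=\sum_{i=1}^kv_i^n(\theta)g_i,
\end{equation}
where $S_k$ is the probability simplex and $\|\cdot\|$ is the $L_2$ norm. The likelihood of $p_\theta$ is then maximized over $\theta$. This criterion is bounded without any constraint on the variances \cite{A1}. Lember, Kangro and Kuljus \cite{LKK} proved that its maximizer is strongly consistent whenever, almost surely, $\f$ is $L_2$-consistent and eventually uniformly bounded. They also suggested that the estimator may retain the good properties of maximum likelihood, since only the weights are treated differently.

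One such property is a nearly parametric rate for the density that holds uniformly, however small the weights or close the components. We show that it is lost, and we find the size of the loss. Let the true means be bounded and the true variances lie in $[1,\rho]$. For a Gaussian kernel with deterministic bandwidth $h\le1$ that is not smaller than a fixed power of $1/n$, the maximal Hellinger risk is $n^{o(1)}(n^{-\beta_k}+h^2)$, where
\begin{equation}\label{beta}
\beta_k:=\begin{cases}
1/2,& k=2\ \text{ or }\ \rho\le2,\\[2pt]
\dfrac{\rho-1}{3\rho-4},& k=3,\ \rho>2,\\[8pt]
\dfrac{\rho}{4(\rho-1)},& k\ge4,\ \rho>2.
\end{cases}
\end{equation}
This is Theorem \ref{main}. If the standard deviations may differ by a factor of three, then $\beta_3=8/23$ and $\beta_4=9/32$.

The lower bounds for $\rho>2$ come from two examples. The first (Theorem \ref{symm}, $k\ge3$) is a standard normal density contaminated by rare and wider centred normal densities. To obtain acceptable weights for the rare components, the estimator moves the main component off centre by at least $n^{-\beta_3-\eta}$, where $\eta>0$ is arbitrary. Thus the damage reaches the centre of the distribution and is visible in $L_1$. For $\rho>3$ and the usual bandwidth $h=n^{-1/5}$, the estimator even has a polynomially larger maximal $L_1$ risk than the kernel estimator it starts from. In the second example (Theorem \ref{oracle}, $k\ge4$), all densities $p_\theta$, for all bandwidths, are far from the truth in Hellinger distance. This bound applies to every method that uses the weights (\ref{weights}) with a Gaussian kernel.

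Section \ref{sec:set} contains the setting, the theorems and an outline of the proof. The upper bound is prepared in Sections \ref{sec:lin}--\ref{sec:lik}. The examples are treated in Sections \ref{sec:rec} and \ref{sec:low}.

\subsection{Relation to earlier work}
The slow rates are a property of the estimator, and not of the statistical problem. Over all $k$-component Gaussian mixtures, minimum distance estimators attain the rate $n^{-1/2}$ in $L_1$ \cite{DL}, and the same rate up to logarithms in Hellinger distance \cite{CL}. On compact classes, a moment estimator attains it in $L_2$ \cite{NLRH}. This separates our result from the slow minimax rates for the mixing distribution \cite{HK,NLRH}, which come from nearly coinciding components and bind every estimator. In our examples the components are fixed and distinct, and only the weights depend on $n$. We are not aware of earlier bounds on the maximal risk of the pseudo-likelihood estimator.

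Unequal variances are essential. For location mixtures with bounded means, the Hellinger and total variation distances agree up to a power $1-o(1)$ \cite{JG}. The critical variance ratio $2$, and the tail calculation behind it, are familiar from the detection of sparse heteroscedastic mixtures \cite{CJJ}. What is new here is the interaction of these tails with the equations that determine $v^n(\theta)$, which produces the three regimes in (\ref{beta}).

\subsection{Scope of the results}
The true densities in our examples vary with $n$, so there is no conflict with the consistency theorem of \cite{LKK}. We do not identify the factors $n^{o(1)}$. The $L_1$ exponent is determined when $k\le3$ or $\rho\le2$. In the remaining case we only place it between $\beta_4$ and $\beta_3$.

\section{Worst-case risk of pseudo-likelihood estimator}\label{sec:set}
\subsection{Setting}
For $\vt=(\mu,t)\in\R\times(0,\infty)$, let $g_\vt$ be the normal density with mean $\mu$ and \emph{variance} $t$, and let $\varphi_t:=g_{(0,t)}$. We write $g_i$ for $g_{\vt_i}$ and $\tilde g_i$ for $g_{\tilde\vt_i}$. Fix $k\ge2$, $M>0$ and $\rho>1$. Let $\F=\F_k(M,\rho)$ be the class of mixtures $\sum_{i=1}^kw_ig_i$ with positive weights and distinct parameters in $K_0:=[-M,M]\times[1,\rho]$.

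The observations $Y_1,\ldots,Y_n$ are i.i.d.\ with density $f\in\F$, law $P$ and empirical measure $P_n$. The Kolmogorov distance between $P_n$ and $P$ is denoted by $\Delta_n$. Put
$$\f:=\frac1n\sum_{j=1}^n\varphi_{h^2}(\cdot-Y_j),\qquad \bar f:=f*\varphi_{h^2},\qquad L:=\ln n.$$
For $\theta\in\Theta_o:=(\R\times(0,\infty))^k$, the density $p_\theta$ is the projection of $\f$ onto a compact convex set, so it is unique. Let $\ell_n(\theta):=P_n\ln p_\theta$. The estimator $\hat\theta_n$ is any measurable choice with
\begin{equation}\label{max}
\ell_n(\hat\theta_n)\ge\sup_{\theta\in\Theta_o}\ell_n(\theta)-1/n,
\end{equation}
and $\p:=p_{\hat\theta_n}$. With $H(p,q):=\|\sqrt p-\sqrt q\|$, the maximal risks are
$$R_n^H:=\sup_{f\in\F}E\,H(\p,f),\qquad R_n^1:=\sup_{f\in\F}E\|\p-f\|_1 .$$
Constants $c,C>0$ may depend on $k,M,\rho$ and on other quantities that have been fixed, but not on $n$, $f$ or the sample.

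We use the following standard facts. Distinct normal densities are linearly independent, $\|p-q\|_1\le2H(p,q)$, and $E\Delta_n\le Cn^{-1/2}$. On compact parameter sets, both $\|g_\vt-g_{\tilde\vt}\|_1$ and $H(g_\vt,g_{\tilde\vt})$ are of the exact order $|\vt-\tilde\vt|$. Since $H^2$ is jointly convex, moving each component of a mixture by at most $d$ within such a set moves the mixture by at most $Cd$ in $H$. In particular, $H(\bar f,f)\le Ch^2$. Finally, let $\|r\|_*:=\sup_x|\int_{-\infty}^xr|\le\|r\|_1$. Then $\|\f-\bar f\|_*\le\Delta_n$, and for any linear combination $u$ of normal densities, integration by parts gives
\begin{equation}\label{parts}
|\langle u,r\rangle|\le\|u'\|_1\|r\|_*,\qquad |(P_n-P)u|\le\|u'\|_1\Delta_n.
\end{equation}

\begin{lemma}\label{kkt}
Let $v\in S_k$ and $p=\sum_iv_ig_i$. Then $p=p_\theta$ if and only if
$$\langle\f-p,g_i\rangle=\max_j\langle\f-p,g_j\rangle\quad\text{whenever } v_i>0.$$
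Moreover, $\|p_\theta\|_\infty\le\sqrt2\,k\,(\|\f\|_\infty+\min_j\|g_j\|_\infty)$.
\end{lemma}
\begin{proof}
The density $p$ is the projection if and only if $\langle\f-p,g_j\rangle\le\langle\f-p,p\rangle$ for all $j$. The right side is the $v$-average of the left sides, which gives the first claim. Hence, if $p=p_\theta$ and $v_i>0$, then for every $j$,
$$v_i\|g_i\|^2\le\langle p,g_i\rangle\le\langle\f,g_i\rangle+\langle p,g_j\rangle\le\|\f\|_\infty+\|g_j\|_\infty .$$
It remains to use $\|g_i\|_\infty=\sqrt2\|g_i\|^2$.
\end{proof}
The second claim is a form of the bound from \cite{A1} that is quoted as Lemma 3.1 in \cite{LKK}.

\subsection{Rate theorems}
\begin{theorem}\label{main}
Fix $A>0$, and let $h=h_n$ be deterministic with $n^{-A}\le h_n\le1$. Then
$$R_n^H=n^{o(1)}\big(n^{-\beta_k}+h_n^2\big).$$
If $k\le3$ or $\rho\le2$, the same holds for $R_n^1$. If $k\ge4$, then $R_n^1\ge n^{-o(1)}(n^{-\beta_3}+h_n^2)$.
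\end{theorem}

The two examples give more information. Let $\hat\mu_n$ be the mean of the fitted component with the largest weight.

\begin{theorem}\label{symm}
Let $k\ge3$, $\rho>2$ and $\eta>0$. Let $h_n$ be deterministic with $h_n\ge n^{-A}$ and $h_n^2\le n^{-\beta_3}$. There exist fixed variances $1=t_1<\dots<t_k<\rho$ and positive weights $w^{(n)}$ with $w_1^{(n)}\to1$ such that, under $f=\sum_iw_i^{(n)}\varphi_{t_i}$,
$$P\big(|\hat\mu_n|\ge n^{-\beta_3-\eta}\ \text{ and }\ \|\p-f\|_1\ge n^{-\beta_3-\eta}\big)\to1.$$
\end{theorem}

\begin{theorem}\label{oracle}
Let $k\ge4$, $\rho>2$ and $\eta>0$. There exist fixed distinct $\vt_1,\ldots,\vt_k\in K_0$ and positive weights $w^{(n)}$ such that, under $f=\sum_iw_i^{(n)}g_i$,
$$P\Big(\inf_{h>0}\ \inf_{\theta\in\Theta_o}H(p_\theta,f)\ge n^{-\beta_k-\eta}\Big)\to1 .$$
\end{theorem}

In Theorem \ref{oracle}, $h$ and $\theta$ may depend on the data and even on $f$. The theorem therefore also covers the full minimum $L_2$ distance fit to $\f$, and the double-smoothed likelihood with weights $v^n(\theta)$ proposed in \cite[Section 1.2]{LKK}.

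\subsection{About the proof}
This outline is heuristic. Put
$$\gamma=\gamma(\rho):=\min\Big\{1,\frac{\rho}{2(\rho-1)}\Big\},\qquad\text{so that}\qquad \beta_3=\frac1{2(2-\gamma)},\quad\beta_4=\frac\gamma2 .$$
For $\rho>2$, a component with small weight $\omega$ and variance $\rho$ dominates $\varphi_1$ on a tail of mass about $\omega^{2\gamma}$. A relative change $\zeta$ in this component changes the mixture by $\omega\zeta$ in $L_2$, but by $\omega^\gamma\zeta$ in $H$. By Lemma \ref{kkt}, a fit with positive weights must satisfy $k-1$ equations, each containing noise of size $\e=n^{-1/2}$. The rate depends on which parameters can absorb this noise.

\paragraph{Two components, and four or more.}
The main component has two parameters that are cheap to change. They can always absorb the noise in one equation, but generically not in three. For $k\ge4$, the rare components must therefore change by $\e$ in $L_2$. When $\omega\approx\e$, this costs $\e^\gamma$ in $H$.

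\paragraph{Three components.}
There are two equations and two cheap parameters, but the system is singular when all means coincide. The estimator can remove the singularity by shifting a rare mean by $\zeta$. It must then shift the main mean by $\e/\zeta$. The best total cost is $\min_\zeta(\omega^\gamma\zeta+\e/\zeta)\approx(\e\omega^\gamma)^{1/2}$. The alternative is to change the rare weights by $\e$, at cost $\e\omega^{\gamma-1}$. The smaller of these two costs is at most $\e^{1/(2-\gamma)}$, with equality when $\omega=\e^{1/(2-\gamma)}$.

\paragraph{Uniformity.}
The upper bound must allow nearly coinciding components. This is handled by a differential equation for sums of Gaussians (Lemma \ref{ode}). The lower bounds must exclude every configuration in the unrestricted space $\Theta_o$. For this, we choose the weights so that each true component dominates on an interval of its own (Lemma \ref{rec}).

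\section{Linear combinations of normal densities}\label{sec:lin}
The first lemma needs no separation between the components. Its proof uses a factorized differential operator and Rolle's theorem, in the manner of P\'olya \cite{Polya}. A much better bound on the number of zeros is known \cite{KMV}, but we do not need it.

\begin{lemma}\label{ode}
Let $u=\sum_{i=1}^mc_ig_i\not\equiv0$. Then $u$ has fewer than $2^m$ real zeros. If all $\vt_i$ lie in a compact set $K\subset\R\times(0,\infty)$ and all $t_i\le T$, then
$$|u(x)|+|u'(x)|\le C\|u\|\exp\Big(-\frac{x^2}{2T}+C|x|\Big),$$
where $C$ depends only on $m$ and $K$. In particular, $\|u\|_1+\|u'\|_1\le C\|u\|$.
\end{lemma}
\begin{proof}
Let $D_iy:=g_i\,(y/g_i)'=y'+t_i^{-1}(x-\mu_i)y$. For a polynomial $Q$, we have $D_i(Qg_i)=Q'g_i$, and $D_i(Qg_j)=\tilde Qg_j$ with $\deg\tilde Q\le\deg Q+1$. Apply to $u$ the operator $D_1$ once, then $D_2$ twice, and so on, using $D_j$ exactly $2^{j-1}$ times. After stage $j$, the result is $\sum_{i>j}Q_ig_i$ with $\deg Q_i<2^j$. With $N=2^m-1$, we thus obtain functions
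\begin{equation}\label{chain}
u_0=u,\qquad u_{r+1}=D_{i(r)}u_r\quad(0\le r<N),\qquad u_N=0 .
\end{equation}
The last $u_r$ that is not identically zero is a multiple of a normal density, so it has no zeros. By Rolle's theorem, each step removes at most one zero. This proves the first claim.

Regard (\ref{chain}) as a linear system of differential equations. The linear map from the initial values $(u_r(0))_{r<N}$ to $u_0\in L_2[0,1]$ is injective, and it depends continuously on $(\vt_i)\in K^m$. By compactness, $a:=\max_r|u_r(0)|\le C\|u\|$.

Let $G(x):=\exp(-x^2/(2T)+B|x|)$ with $B:=\max_K|\mu|/t$. For $y$ between $0$ and $x$, we have $g_i(x)/g_i(y)\le G(x)/G(y)$. With $i=i(r)$,
$$u_r(x)=\frac{g_i(x)}{g_i(0)}u_r(0)+\int_0^x\frac{g_i(x)}{g_i(y)}u_{r+1}(y)\,dy .$$
Downward induction on $r$ gives $|u_r(x)|\le aG(x)e^{|x|}$. Since $u'=u_1-t_1^{-1}(x-\mu_1)u_0$, the bound follows.
\end{proof}

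Let $K_1:=[-M-1,M+1]\times[1/2,\rho+1]$.

\begin{lemma}\label{tail}
Fix $\kappa\in(1/2,\gamma)$. There exist $\iota>0$ and $C$ with the following property. Let $q\in\F$, and let $p$ be a density such that $p-q$ is a linear combination of at most $k$ normal densities with parameters in $K_1$ and variances at most $T\in[1,\rho+\iota]$. Then

(a) $H(p,q)\le C\|p-q\|^\kappa$;

(b) $H(p,q)\le Cw^{\kappa-1}\|p-q\|$, provided $q$ has a component with weight at least $w$ and variance at least $T-\iota$.
\end{lemma}
\begin{proof}
We have $q(x)\ge c\,e^{-x^2/2-M|x|}$, and
$$(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{\max\{q,|p-q|\}}\le|p-q|^{2\kappa}q^{1-2\kappa}.$$
If $q\ge wg_i$ with $t_i\ge T-\iota$, then also $(\sqrt p-\sqrt q)^2\le(p-q)^2q^{1-2\kappa}(wg_i)^{2\kappa-2}$. Apply Lemma \ref{ode} to $p-q$. In both cases we get the square of the asserted bound, multiplied by $\exp(-ax^2/2+C|x|)$, where respectively
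$$a=\frac{2\kappa}T-(2\kappa-1)\qquad\text{and}\qquad a=\frac2T-\frac{2-2\kappa}{T-\iota}-(2\kappa-1).$$
The condition $\kappa<\gamma$ implies $2\kappa/\rho>2\kappa-1$. For small $\iota$, both values of $a$ are therefore bounded below by a positive constant, and we can integrate.
\end{proof}

The effect of moving a component $g_{\vt_0}$ on the equations of Lemma \ref{kkt} is described by
$$V_{\vt_0}(\vt):=\big(\langle g_\vt,\partial_\mu g_{\vt_0}\rangle,\ \langle g_\vt,\partial_tg_{\vt_0}\rangle\big).$$
Write $x=\mu-\mu_0$ and $s=t+t_0$. Since $\langle g_\vt,g_{\vt_0}\rangle=\varphi_s(x)$ and $\partial_s\varphi_s=\varphi_s''/2$,
\begin{equation}\label{V}
V_{\vt_0}(\vt)=\big(-\varphi_s'(x),\ \tfrac12\varphi_s''(x)\big).
\end{equation}

\begin{lemma}\label{jac}
The equality $V_{\vt_0}(\vt)=V_{\vt_0}(\vt_0)$ holds only for $\vt=\vt_0$. The derivative of $V_{\vt_0}$ is invertible at every point.
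\end{lemma}
\begin{proof}
The first coordinate in (\ref{V}) vanishes only for $x=0$, and $\varphi_s''(0)=-(2\pi)^{-1/2}s^{-3/2}$ is strictly monotone in $s$. The Jacobian determinant is
\[
\tfrac14\big((\varphi_s''')^2-\varphi_s''\varphi_s''''\big)(x)=\frac{\varphi_s(x)^2}{4s^3}\Big(3+\frac{x^4}{s^2}\Big)>0.\qedhere
\]
\end{proof}

\section{Approximation by mixtures with $L_2$ weights}\label{sec:app}
This section is deterministic, and $\f$ may be any density in $L_2$.

\begin{proposition}\label{approx}
Fix $\kappa\in(1/2,\gamma)$. Let $b=1$ if $k=2$, $b=1/(2-\kappa)$ if $k=3$, and $b=\kappa$ if $k\ge4$. There exists $C$ such that, whenever $q\in\F$, $\e>0$ and $\|\f-q\|_*\le\e$,
$$\inf_{\theta\in K_1^k}H(p_\theta,q)\le C\e^b.$$
\end{proposition}
\begin{proof}
Write $q=\sum_iw_ig_i$. First take $\theta=(\vt_1,\ldots,\vt_k)$ and $u=p_\theta-q$. The projection inequality $\langle\f-p_\theta,q-p_\theta\rangle\le0$, together with (\ref{parts}) and Lemma \ref{ode}, gives $\|u\|^2\le\langle\f-q,u\rangle\le C\e\|u\|$. Hence
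\begin{equation}\label{true}
\|p_\theta-q\|\le C\e .
\end{equation}
Lemma \ref{tail}(a) now settles the case $k\ge4$.

Let $k\le3$. If the assertion fails, there is a sequence of triples $(q,\f,\e)$ along which $\e^{-b}\inf_\theta H(p_\theta,q)\to\infty$; in particular, $\e\to0$. We show that this ratio is bounded along a subsequence. Constants may now depend on the sequence. After relabelling and passing to a subsequence, $w_1\ge1/k$, the weights converge, $\vt_i\to\vt_i^\infty$, and a fixed index $j$ has the largest variance. Put
$$I:=\{i:\vt_i^\infty=\vt_1^\infty\},\qquad \tau:=\e^{1/(2-\kappa)},\qquad\zeta:=\tau^{1-\kappa}=\e/\tau .$$
If $j\in I$, then (\ref{true}) and Lemma \ref{tail}(b), applied with the first component, give $H(p_\theta,q)\le C\e$. If $k=3$ and $w_j\ge\tau$ along a subsequence, they give $H(p_\theta,q)\le C\tau^{\kappa-1}\e=C\tau$. We may therefore assume that $k\notin I$ and, if $k=3$, that $w_3<\tau$.

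We shall shift the parameters of all components in $I$ by the same $z\in\R^2$. Let $W:=\sum_{i\in I}w_iV_{\vt_i}$. This map converges to a positive multiple of $V_{\vt_1^\infty}$, uniformly on $K_1$ together with its derivatives. Put $d_1:=|\vt_2-\vt_1|$ and
$$J_1:=\big(W(\vt_2)-W(\vt_1)\big)/d_1.$$
Then $c\le|J_1|\le C$ eventually. The lower bound follows from the first claim of Lemma \ref{jac} if $2\notin I$, and from the second claim if $2\in I$.

\textbf{The case $k=2$.} Let $p^z:=w_1g_{\vt_1+z}+w_2g_2$. By (\ref{parts}) and Taylor's formula,
$$\langle g_2-g_{\vt_1+z},\f-p^z\rangle=-J_1\cdot z+O(\e+|z|^2).$$
By the intermediate value theorem, this vanishes for some $z$ parallel to $J_1$ with $|z|\le C\e$. By Lemma \ref{kkt}, $p^z$ is then the projection corresponding to $(\vt_1+z,\vt_2)$, and $H(p^z,q)\le C\e$.

\textbf{The case $k=3$.} We first move the third component to make the system regular. Let $d_2:=|\vt_3-\vt_2|$. By Lemma \ref{jac}, there is a unit vector $\nu$ such that $DW(\vt_3)\nu$ is orthogonal to $J_1$ and has length at least $c$. For $\tilde\vt_3=\vt_3\pm\zeta d_2\nu$, let $J$ be the matrix with rows $J_1$ and
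$$J_2:=\big(W(\tilde\vt_3)-W(\vt_2)\big)/d_2 .$$
The two values of $J_2$ are bounded, and they differ by $2\zeta DW(\vt_3)\nu+O(\zeta^2)$. For one of the signs we thus have $|\det J|\ge c\zeta$, and so $\|J^{-1}\|\le C/\zeta$. Fix this sign and put $\tilde q:=q+w_3(\tilde g_3-g_3)$. Then
$$\|\tilde q-q\|_*\le Cw_3\zeta\le C\e,\qquad H(\tilde q,q)\le Cw_3^\kappa\zeta\le C\tau,$$
the latter by Lemma \ref{tail}(b).

For $i=1,2$, let $g_i^z$ be $g_{\vt_i+z}$ if $i\in I$, and $g_i$ otherwise. Define
$$p^z:=w_1g_1^z+w_2g_2^z+w_3\tilde g_3,\qquad \psi_1^z:=\frac{g_2^z-g_1^z}{d_1},\qquad\psi_2^z:=\frac{\tilde g_3-g_2^z}{d_2}.$$
In each quotient, either both terms move with $z$, or neither does, or the denominator is bounded away from zero. Hence $\|\psi_i^z\|+\|(\psi_i^z)'\|_1\le C$ and $\|\psi_i^z-\psi_i^0\|\le C|z|$ for small $z$. Writing $\f-p^z=(\f-\tilde q)-(p^z-p^0)$, we obtain
$$\Phi(z):=\big(\langle\psi_i^z,\f-p^z\rangle\big)_{i=1,2}=-Jz+O(\e+|z|^2).$$
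On the disc $|z|\le R\tau$, it follows that
$$|z+J^{-1}\Phi(z)|\le C(\e+R^2\tau^2)/\zeta=C\tau+CR^2\tau^{1+\kappa}.$$
This is at most $R\tau$ for $R=2C$ and small $\e$. By Brouwer's fixed point theorem, $\Phi$ has a zero $z$ in the disc. By Lemma \ref{kkt}, $p^z$ is the projection corresponding to its own three components. Finally, $H(p^z,q)\le C|z|+H(\tilde q,q)\le C\tau=C\e^b$.
\end{proof}

\section{An oracle inequality for the pseudo-likelihood}\label{sec:lik}
Let $\mathcal E_n$ be the event that $\max_j|Y_j|\le C_0\sqrt L$, that $\min_{i\ne j}|Y_i-Y_j|\ge n^{-3}$, and that
\begin{equation}\label{int}
|P_n(B)-P(B)|\le C_0\big(\sqrt{P(B)L/n}+L/n\big)\quad\text{for all intervals }B.
\end{equation}
For a large $C_0$, we have $P(\mathcal E_n^c)\le C/n$ uniformly over $\F$. Indeed, the first two conditions follow from union bounds, since $f$ is bounded and has Gaussian tails. For (\ref{int}), apply Bernstein's inequality to the intervals whose endpoints are $j/n$-quantiles of $P$, and approximate $B$ by such intervals from inside and outside. On $\mathcal E_n$,
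\begin{equation}\label{epsn}
\|\f-\bar f\|_*\le\Delta_n\le\e_n:=2C_0\sqrt{L/n}.
\end{equation}

The next lemma is of a standard type. The use of $(p+f)/2$ is as in \cite{vdG}, and level sets of density ratios are used for a similar purpose in \cite{BBS,CL}.

\begin{lemma}\label{lik}
Fix $A>0$ and a compact set $K\subset\R\times(0,\infty)$. For large $n$, the following holds on $\mathcal E_n$ for every mixture $p$ of at most $k$ normal densities.

(a) If the parameters of $p$ lie in $K$, then $P_n\ln(f/p)\le CL^2\big(H^2(p,f)+1/n\big)$.

(b) If $\|p\|_\infty\le n^{A+5}$, then $P_n\ln(p/f)\le-cH^2(p,f)+CL^2/n$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a large constant multiple of $L$, and let $\lambda$ be a continuous monotone function of $p/f$ with $|\lambda|\le\Lambda$. By Lemma \ref{ode}, the sets $\{\lambda>y\}$ and $\{\lambda<-y\}$ are unions of at most $4^k$ intervals. By the Cauchy--Schwarz inequality,
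$$\int_0^\Lambda\sqrt{P(|\lambda|>y)}\,dy\le1/n+\sqrt{P\lambda^2\,\ln(n\Lambda)}.$$
Integrating (\ref{int}) over the levels $y$, we get
\begin{equation}\label{dev}
|(P_n-P)\lambda|\le CL\sqrt{P\lambda^2/n}+CL^2/n .
\end{equation}

(a) Let $\lambda$ be $\ln(f/p)$ truncated at $\pm\Lambda$. Since $|\ln(f/p)(x)|\le C(1+x^2)$, the truncation does not affect the sample. With $r=\sqrt{p/f}$, separating the cases $r<1/2$, $1/2\le r\le2$ and $r>2$ gives
$$|\lambda|\le C\Lambda|r-1|,\qquad\lambda\le2(1-r)+C\Lambda(r-1)^2 .$$
Since $2P(1-r)=P(r-1)^2=H^2(p,f)$, the claim follows from (\ref{dev}).

(b) Let $m:=(p+f)/2$ and $\lambda:=\min\{\ln(m/f),\Lambda\}$. As $f(Y_j)\ge n^{-C}$, the truncation again does not affect the sample. Because $m\ge\sqrt{pf}$, we get $P_n\ln(p/f)\le2P_n\lambda$. Further, $P\lambda\le2P(\sqrt{m/f}-1)=-H^2(m,f)$, and $m/f\ge1/2$ implies $P\lambda^2\le CH^2(m,f)$. By (\ref{dev}), $P_n\lambda\le-H^2(m,f)/2+CL^2/n$. Finally, $|\sqrt p-\sqrt f|\le4|\sqrt m-\sqrt f|$.
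\end{proof}

\begin{proposition}\label{ineq}
Let $h\ge n^{-A}$, and fix a compact set $K\subset\R\times(0,\infty)$. For large $n$, on $\mathcal E_n$,
$$H(\p,f)\le CL\Big(\inf_{\theta\in K^k}H(p_\theta,f)+n^{-1/2}\Big).$$
\end{proposition}
\begin{proof}
For $\theta\in\Theta_o$, let $\sigma$ be the largest standard deviation. By Lemma \ref{kkt}, $\|p_\theta\|_\infty\le C(n^A+1/\sigma)$. Suppose that $\sigma\le n^{-4}$. At most $k$ observations lie within $n^{-3}/3$ of one of the means. At all other observations, $p_\theta\le\sigma^{-1}\exp(-(n^3\sigma)^{-2}/18)$. For large $n$, therefore,
$$\ell_n(\theta)\le\ln(Cn^A/\sigma)-\frac{n-k}{18n}(n^3\sigma)^{-2}\le-n .$$
On the other hand, $\ell_n\ge-CL$ on $K^k$. Thus $\hat\theta_n$ has $\sigma>n^{-4}$, and $\|\p\|_\infty\le n^{A+5}$. For every $\theta\in K^k$, (\ref{max}) and Lemma \ref{lik} now give
\[
-cH^2(\p,f)+\frac{CL^2}n\ge P_n\ln\frac{\p}f\ge P_n\ln\frac{p_\theta}f-\frac1n\ge-CL^2\Big(H^2(p_\theta,f)+\frac1n\Big).\qedhere
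\]
\end{proof}

\section{Recovering rare components from the tails}\label{sec:rec}
Let $\rho>2$ and fix $\kappa'\in(\gamma,1)$. Since $\rho/(\rho-1)=2\gamma$, we can fix variances and auxiliary numbers such that
$$1=t_1<t_2<\dots<t_k<\rho,\qquad 0=y_1<y_2=\frac{t_2}{t_2-1}<y_3<\dots<y_{k+1}<2\kappa'.$$
Fix also $\mu_1=0$ and $\mu_2,\ldots,\mu_k\in[-M,M]$. Define $a_1:=0$ and $a_i:=a_{i-1}+y_i(1/t_{i-1}-1/t_i)$, so that $1=a_2<\dots<a_k$. For small $\omega>0$, let
\begin{equation}\label{family}
f_\omega:=\sum_{i=1}^kw_ig_i,\qquad w_i:=\omega^{a_i}\le\omega\quad(i\ge2),\qquad w_1:=1-\sum_{i\ge2}w_i .
\end{equation}

\begin{lemma}\label{rec}
There exists $\alpha>0$ such that the following holds for small $\omega$. Let $p=\sum_{i=1}^kv_i\tilde g_i$, with arbitrary $v\in S_k$ and $\tilde\theta\in\Theta_o$, satisfy $H(p,f_\omega)\le\omega^{\kappa'}$. Then, after relabelling,
$$\max_i\big(|\tilde\vt_i-\vt_i|+|v_i/w_i-1|\big)\le\omega^{\alpha-\kappa'}H(p,f_\omega).$$
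In particular, all $v_i$ are positive.
\end{lemma}
\begin{proof}
Put $l:=\ln(1/\omega)$, and use the variable $s=x/\sqrt{2l}\in[0,\sqrt2]$. The function $Q_i:=\ln(w_ig_i)$ is a quadratic polynomial in $s$, and
$$Q_i(s)=-l\,(a_i+s^2/t_i)+O(\sqrt l).$$
By the definition of $a_i$,
$$(a_i+y/t_i)-(a_{i-1}+y/t_{i-1})=(y_i-y)(1/t_{i-1}-1/t_i).$$
So the $i$-th of the lines $y\mapsto a_j+y/t_j$ is strictly the lowest on $(y_i,y_{i+1})$. Fix closed intervals $B_i\subset(\sqrt{y_i},\sqrt{y_{i+1}})$ of positive length. For some $\alpha>0$ and all small $\omega$, we have on $B_i$
\begin{equation}\label{dom}
w_jg_j\le\omega^\alpha w_ig_i\quad(j\ne i),\qquad f_\omega\ge w_1g_1\ge\omega^{2\kappa'-4\alpha}.
\end{equation}
Let $D:=\omega^{2\alpha-\kappa'}H(p,f_\omega)\le\omega^{2\alpha}$. Then $\int_{B_i}(\sqrt{p/f_\omega}-1)^2ds\le D^2$. By Chebyshev's inequality, there is a set $B_i^*\subset B_i$, of at least half the measure of $B_i$, on which
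\begin{equation}\label{ratio}
|p/f_\omega-1|\le CD .
\end{equation}

For a polynomial $Q$ of degree at most two, let $N(Q)$ be its largest absolute coefficient. A set $B\subset[0,\sqrt2]$ of measure at least $c$ contains three points at mutual distances at least $c/5$. Lagrange interpolation therefore gives
\begin{equation}\label{lagr}
N(Q)\le C\sup_B|Q|,
\end{equation}
with $C$ depending only on $c$.

Let $\tilde Q_j:=\ln(v_j\tilde g_j)$ for those $j$ with $v_j>0$. By (\ref{dom}) and (\ref{ratio}), $|\max_j\tilde Q_j-Q_i|\le\ln(2k)$ on $B_i^*$. Some index $j(i)$ attains the maximum on at least a fraction $1/k$ of $B_i^*$, and then $N(\tilde Q_{j(i)}-Q_i)\le C$ by (\ref{lagr}). For $i\ne i'$, we have $N(Q_i-Q_{i'})\ge l\,|1/t_i-1/t_{i'}|\to\infty$. Hence $i\mapsto j(i)$ is injective, and so it is a permutation. Relabel so that $j(i)=i$.

Let $U_i:=\tilde Q_i-Q_i$ and $U:=\max_iN(U_i)\le C$. We have $p-f_\omega=\sum_jw_jg_j(e^{U_j}-1)$. By (\ref{dom}) and (\ref{ratio}), this gives $|U_i|\le CD+C\omega^\alpha U$ on $B_i^*$. By (\ref{lagr}), $U\le CD+C\omega^\alpha U$, so $U\le CD$ for small $\omega$. The coefficients of $U_i$ as a polynomial in $x$ are then also $O(D)$. Its quadratic, linear and constant coefficients show, in turn, that $\tilde t_i-t_i$, $\tilde\mu_i-\mu_i$ and $v_i/w_i-1$ are $O(D)$. Since $C\omega^{2\alpha}\le\omega^\alpha$ for small $\omega$, the lemma follows.
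\end{proof}

\section{Lower bounds}\label{sec:low}
We need two facts about $\f$. The first concerns its noise, and the second its bias.

\begin{lemma}\label{noise}
Let $f=f_{\omega_n}$ with $\omega_n\to0$. Let $\psi\not\equiv0$ be a fixed linear combination of normal densities, and let $b_n\to0$. Consider the event that there exist $h\le b_n$ and a linear combination $\tilde\psi$ of normal densities with
$$\|\tilde\psi'-\psi'\|_1\le b_n,\qquad|\langle\tilde\psi,\f-\bar f\rangle|\le b_nn^{-1/2}.$$
Its probability tends to zero.
\end{lemma}
\begin{proof}
We have $\langle\tilde\psi,\f-\bar f\rangle=(P_n-P)(\tilde\psi*\varphi_{h^2})$ and $\|(\tilde\psi*\varphi_{h^2}-\psi)'\|_1\le Cb_n$. By (\ref{parts}), the event implies
$$\sqrt n\,|(P_n-P)\psi|\le b_n(1+C\sqrt n\Delta_n).$$
The right side tends to zero in probability. The function $\psi$ is bounded, continuous and nonconstant, and $f\to\varphi_1$ in $L_1$. By Lindeberg's theorem, $\sqrt n(P_n-P)\psi$ has a nondegenerate normal limit.
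\end{proof}

\begin{lemma}\label{bias}
Fix $t_2>1$ and a finite mixture $f^0$ of centred normal densities. There exist $c,C>0$ such that the following holds for all $f$, $h>0$ and $\theta$. If $p_\theta$ has two components with positive weights whose parameters are within $c$ of $(0,1)$ and $(0,t_2)$, respectively, then
$$\min\{h^2,1\}\le C\big(\|p_\theta-f\|_1+\|f-f^0\|_1+\Delta_n\big).$$
\end{lemma}
\begin{proof}
Let $\psi:=\varphi_1-\varphi_{t_2}$ and $r:=f^0*\varphi_{h^2}-f^0$. The function
$$s\mapsto\langle\psi,\varphi_s\rangle=(2\pi)^{-1/2}\big((1+s)^{-1/2}-(t_2+s)^{-1/2}\big)$$
has a negative derivative. Hence $|\langle\psi,r\rangle|\ge c_1\min\{h^2,1\}$ for some $c_1>0$. Also, $\|r\|_1\le C\min\{h^2,1\}$. If $c$ is small, the difference $\tilde\psi$ of the two fitted component densities therefore satisfies $|\langle\tilde\psi,r\rangle|\ge(c_1/2)\min\{h^2,1\}$. Now write
$$r=(f^0-f)*\varphi_{h^2}+(\bar f-\f)+(\f-p_\theta)+(p_\theta-f)+(f-f^0).$$
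The third term is orthogonal to $\tilde\psi$ by Lemma \ref{kkt}. Applying (\ref{parts}) to the others proves the claim.
\end{proof}

In the next two proofs, $V:=V_{(0,1)}$. All $O$ and $o$ terms are bounded by deterministic sequences on the events considered.

\paragraph{The proof of Theorem \ref{symm}.}
Write $\beta=\beta_3\in(1/3,1/2)$, and note that $\beta\gamma=2\beta-1/2$. We may assume that $\beta+\eta<1/2$. Since $0<\gamma<1$, we can fix $1/2<\kappa<\gamma<\kappa'<1$ with
\begin{equation}\label{choice}
2\beta-\tfrac12<(\beta+\eta)\kappa,\qquad(\beta+\eta)\kappa'<2\beta-\tfrac12+\eta .
\end{equation}
Let $f=f_\omega$ be given by (\ref{family}), with all means equal to zero and $\omega=n^{-\beta-\eta}$. We work on $\mathcal E_n$ with $n$ large.

a) We first construct a good asymmetric fit. The density $\bar f\in\F$ has weights $w_i$ and variances $s_i:=t_i+h^2$. Put $\delta:=n^{-\beta}$ and $\zeta:=\e_n/\delta\to0$. For a constant $R$ and $(m_2,\ldots,m_k)\in[-R\zeta,R\zeta]^{k-1}$, let
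$$p:=w_1g_{(\delta,s_1)}+\sum_{i\ge2}w_ig_{(m_i,s_i)}.$$
By (\ref{parts}), (\ref{epsn}) and Taylor's formula, uniformly in $(\mu,t)\in K_0$,
$$\langle g_{(\mu,t)},\f-p\rangle=w_1\delta\,\varphi_{t+s_1}'(\mu)+O(\e_n+\delta^2+R\omega\zeta).$$
Here $\delta^2=o(\e_n)$ and $\omega\zeta=n^{-\eta}\e_n$. Therefore, for $i\ge2$,
\begin{equation}\label{miranda}
\langle g_{(\delta,s_1)}-g_{(m_i,s_i)},\f-p\rangle=w_1\delta\,m_i\,\frac{\varphi_{s_i+s_1}(m_i)}{s_i+s_1}+O\big((1+Rn^{-\eta})\e_n\big).
\end{equation}
For $m_i=\pm R\zeta$, the main term has the sign of $m_i$ and absolute value at least $cR\e_n$. Fix $R$ large. Then the $i$-th function in (\ref{miranda}) is positive on the face $m_i=R\zeta$ of the cube and negative on the opposite face. By the Poincar\'e--Miranda theorem \cite{Kulpa}, continuous functions with this property have a common zero in the cube. At this zero, Lemma \ref{kkt} shows that $p=p_\theta$ for some $\theta\in K_0^k$.

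To pass from $\bar f$ to $p$, move the rare components one at a time, using Lemma \ref{tail}(b), and then move the first component. This gives $H(p,\bar f)\le C(\omega^\kappa\zeta+\delta)$, which is $O(n^{-\beta})$ by (\ref{choice}). Since $h^2\le n^{-\beta}$, Proposition \ref{ineq} yields
\begin{equation}\label{close}
H(\p,f)\le CLn^{-\beta}.
\end{equation}

b) Next we show that the rare components of $\p$ are too accurate to absorb the noise. Let $\xi:=n^{-1/2}/\omega\to0$. By (\ref{choice}) and (\ref{close}), $\omega^{-\kappa'}H(\p,f)=o(\xi)$. By Lemma \ref{rec}, $\p=\sum_iv_i\tilde g_i$ with positive weights and
\begin{equation}\label{xi}
\max_i\big(|\tilde\vt_i-\vt_i|+|v_i/w_i-1|\big)=o(\xi).
\end{equation}
In particular, $\hat\mu_n=\tilde\mu_1$. For $i\ge2$, we get $\|v_i\tilde g_i-w_ig_i\|_1=o(\omega\xi)=o(n^{-1/2})$. As the weights sum to one, also $v_1-w_1=o(n^{-1/2})$. Thus
\begin{equation}\label{bulk}
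\big\|\p-f-w_1(\tilde g_1-g_1)\big\|_1=o(n^{-1/2}).
\end{equation}
Together with (\ref{close}), this gives $|\tilde\vt_1-\vt_1|^2\le CL^2n^{-2\beta}=o(n^{-1/2})$.

c) Finally, we eliminate the main variance from the equations. By (\ref{V}), the second coordinate of $V(\vt_2)-V(\vt_1)$ is nonzero. Hence there is a coefficient $\tilde c$, smooth in $\tilde\theta$ near the true parameter, such that
$$\tilde\psi:=(\tilde g_3-\tilde g_1)-\tilde c\,(\tilde g_2-\tilde g_1)\qquad\text{satisfies}\qquad\langle\tilde\psi,\partial_tg_1\rangle=0 .$$
Let $\psi\not\equiv0$ be this function at the true parameter. It is even, so $\langle\psi,\partial_\mu g_1\rangle=0$. By (\ref{xi}), $\langle\tilde\psi,\partial_\mu g_1\rangle=o(\xi)$ and $\|\tilde\psi'-\psi'\|_1=o(1)$. Taylor's formula and (\ref{bulk}) now give
$$\langle\tilde\psi,\p-f\rangle=o(\xi)|\hat\mu_n|+o(n^{-1/2}),\qquad\langle\tilde\psi,\bar f-f\rangle=O(h^4+\omega h^2)=o(n^{-1/2}).$$
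By Lemma \ref{kkt}, $\langle\tilde\psi,\f-\p\rangle=0$. Consequently,
$$\sqrt n\,|\langle\tilde\psi,\f-\bar f\rangle|\le o(1)\big(1+|\hat\mu_n|/\omega\big).$$
By Lemma \ref{noise}, $P(|\hat\mu_n|\le B\omega)\to0$ for every fixed $B$. By (\ref{bulk}), $\|\p-f\|_1\ge c|\hat\mu_n|-o(\omega)$ on $\mathcal E_n$. Both assertions follow. \hfill$\square$

\paragraph{The proof of Theorem \ref{oracle}.}
Fix $\kappa'\in(\gamma,1)$ with $\kappa'<\gamma+2\eta$. Let $f=f_\omega$ be given by (\ref{family}), with $\mu_3=M$, all other means equal to zero, and $\omega=n^{-1/2}/L$. For large $n$, we have $\omega^{\kappa'}\ge n^{-\beta_k-\eta}$ and $\omega^{\kappa'}\ge\e_n$.

By (\ref{V}), the vector $V(\vt_2)-V(\vt_1)$ is nonzero with zero first coordinate, while $V(\vt_3)-V(\vt_1)$ has a nonzero first coordinate. These two vectors span $\R^2$. Hence there are coefficients $\tilde c_2,\tilde c_3$, smooth in $\tilde\theta$ near the true parameter, such that
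$$\tilde\psi:=(\tilde g_4-\tilde g_1)-\tilde c_2(\tilde g_2-\tilde g_1)-\tilde c_3(\tilde g_3-\tilde g_1)$$
is orthogonal to both $\partial_\mu g_1$ and $\partial_tg_1$. Let $\psi\not\equiv0$ be this function at the true parameter.

Suppose that $\mathcal E_n$ holds and that $H(p_{\tilde\theta},f)\le\omega^{\kappa'}$ for some $h>0$ and $\tilde\theta\in\Theta_o$. By Lemma \ref{rec}, after relabelling, $\tilde\vt_i=\vt_i+o(1)$, all fitted weights are positive, and $v_i\le2\omega$ for $i\ge2$. It follows that $\|p_{\tilde\theta}-\tilde g_1\|_1+\|f-g_1\|_1\le C\omega$, and so $|\tilde\vt_1-\vt_1|\le C\omega^{\kappa'}$. Lemma \ref{bias} with $f^0=\varphi_1$ gives $h^2\le C\omega^{\kappa'}$. By Taylor's formula and the orthogonality of $\tilde\psi$,
$$\langle\tilde\psi,p_{\tilde\theta}-g_1\rangle=O(\omega+\omega^{2\kappa'}),\qquad\langle\tilde\psi,\bar f-g_1\rangle=O(\omega+h^4).$$
Both quantities are $O(\omega)$, because $2\kappa'>1$. By Lemma \ref{kkt}, $\langle\tilde\psi,\f-p_{\tilde\theta}\rangle=0$. Hence
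$$\langle\tilde\psi,\f-\bar f\rangle=O(\omega)=o(n^{-1/2}),$$
while $h=o(1)$ and $\|\tilde\psi'-\psi'\|_1=o(1)$. By Lemma \ref{noise}, the probability of this event tends to zero. \hfill$\square$

\paragraph{The proof of Theorem \ref{main}.}
a) For the upper bound, fix $\kappa\in(1/2,\gamma)$, and choose $\rho'>\rho$ with $\kappa<\gamma(\rho')$. If $h^2>\rho'-\rho$, then trivially $R_n^H\le\sqrt2\le Ch^2$. Otherwise $\bar f\in\F_k(M,\rho')$. On $\mathcal E_n$, apply Proposition \ref{approx} to this class, with $q=\bar f$ and $\e=\e_n$, and then apply Proposition \ref{ineq}. Since $H(\bar f,f)\le Ch^2$ and $P(\mathcal E_n^c)\le C/n$, we get
$$R_n^1/2\le R_n^H\le CL\big((L/n)^{b/2}+h^2\big).$$
As $\kappa\uparrow\gamma$, we have $b/2\to\beta_k$. This proves the upper bounds.

b) We show that $R_n^1\ge c(n^{-1/2}+h^2)$ for all $k\ge2$ and $\rho>1$. Let $f^0:=k^{-1}\sum_i\varphi_{t_i}$ with $1=t_1<\dots<t_k\le\rho$. For large $n$, the density $f^1:=f^0+n^{-1/2}(\varphi_{t_1}-\varphi_{t_2})$ belongs to $\F$. It satisfies $H^2(f^0,f^1)\le C/n$ and $\|f^0-f^1\|_1=cn^{-1/2}$. Le Cam's two-point method gives $R_n^1\ge cn^{-1/2}$.

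Next, if mixtures of $k$ normal densities converge to $f^0$ in $L_1$, then their weights and parameters converge to those of $f^0$, up to relabelling. Indeed, every subsequence has a further subsequence along which the weights converge, and each component density converges almost everywhere to a normal density or to zero. Linear independence then identifies the limits. So, under $f=f^0$, Lemma \ref{bias} applies whenever $\|\p-f^0\|_1$ is below a fixed constant. As $h\le1$, it follows in all cases that $\|\p-f^0\|_1\ge ch^2-\Delta_n$. Thus $R_n^1\ge ch^2-Cn^{-1/2}$. Combining the two bounds proves the claim.

c) Part b) gives the lower bounds when $k=2$ or $\rho\le2$. Let $k\ge3$ and $\rho>2$. Use part b) for those $n$ with $h_n^2>n^{-\beta_3}$, and Theorem \ref{symm} for the remaining $n$. This gives $2R_n^H\ge R_n^1\ge n^{-o(1)}(n^{-\beta_3}+h_n^2)$. For $k\ge4$, Theorem \ref{oracle} and part b) give $R_n^H\ge n^{-o(1)}(n^{-\beta_k}+h_n^2)$. \hfill$\square$

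\paragraph{Comparison with the ingredients of the estimator.}
The fit constructed in the proof of Theorem \ref{symm} has its parameters in $K_0^k$. That theorem therefore remains true when the pseudo-likelihood is maximized over $K_0^k$ only. Over the same set, with free weights, the maximum likelihood estimator has Hellinger and $L_1$ risks $O(L/\sqrt n)$, by Lemma \ref{lik}(b). The error $u$ of the minimum $L_2$ distance fit to $\f$ over this set satisfies
$$\|u\|^2\le2\langle u,\f-f\rangle\le C\|u\|(\Delta_n+h^2),$$
so its $L_1$ risk is $O(n^{-1/2}+h^2)$, by Lemma \ref{ode}. Thus, for $k\ge3$, $\rho>2$ and $h=n^{-1/4}$, each of the two criteria alone attains the $L_1$ rate $n^{-1/2+o(1)}$, while their combination does not.

Finally, $\operatorname{Var}\f(x)\le C(nh)^{-1}(f*\varphi_{h^2/2})(x)$, so the maximal $L_1$ risk of $\f$ itself is $O((nh)^{-1/2}+h^2)$. For $h=n^{-1/5}$, this is $O(n^{-2/5})$. Since $\beta_3<2/5$ for $\rho>3$, the pseudo-likelihood step then increases the maximal $L_1$ risk by a power of $n$ for every $k\ge3$.

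\end{document}
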